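# A square-root law for Shapley coopetition and merger gains of random coalitions in monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ be the least size at which at least half of the coalitions of a monotone simple game win, or at least half block. Draw a coalition of size $s\ge2$ with probability proportional to its generalized Shapley value. We prove that its absolute Shapley–Owen and Uniform Shapley coopetition indices have mean modulus $O(\sqrt{s/m})$, and mean distance $O(m/s)$ from a sign $\pm1$ that depends only on the game. The constants are universal. The first rate is optimal for both indices, and the second is optimal for the Shapley–Owen index.

The first rate comes from an inequality valid for all monotone TU-games. The same inequality gives an optimal bound on the mean amount that a random coalition gains or loses in Shapley value by merging. Finally, among semivalues whose measure charges $(0,1)$, those of full support are exactly the ones that make coalitions of a fixed size neutral on average in all large simple games whose winning and blocking coalitions have linear size.

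## 1 Introduction

The members of a coalition may be complements, who need one another, or substitutes, who can replace one another. The coopetition index of Aleandri and Dall'Aglio [1] measures which relation prevails. In [2] they extended it to monotone TU-games and axiomatized its Uniform Shapley and Shapley–Owen versions. Dividing the index by the value of the coalition gives the absolute index, which lies in $[-1,1]$ and is meant as a common scale for all coalitions. The axioms do not tell us where on this scale coalitions actually lie. In [1] the index was computed for apex and symmetric majority games, and it often turned out to be zero.

In this paper we locate typical coalitions in every simple game, without assuming that the game is symmetric or weighted, or that its players are individually weak. Let $m$ be the least size at which at least half of the coalitions win or at least half block, and weight coalitions by their generalized Shapley value. Coalitions much smaller than $m$ are typically neutral: the mean modulus of the absolute index at size $s$ is $O(\sqrt{s/m})$. Coalitions much larger than $m$ are typically close to fully cooperative if blocking comes first, and close to fully competitive if winning comes first (Theorem 4.3). The first statement is the main one. It follows from an inequality for all monotone TU-games (Theorem 3.5).

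We apply this inequality to two further questions. The first concerns mergers. In a simple game with $n$ players, the members of a uniformly random coalition of size $s$ have total Shapley value $s/n$ on average. We show that merging them changes this total by $O\big(\frac sn\sqrt{s/m}\big)$ in mean modulus (Section 5). Bicameral voting rules attain both square-root bounds (Section 6). The second question is which semivalues make coalitions of a fixed size neutral on average in large games with winning and blocking coalitions of linear size (Section 7).

The profitability of mergers has been studied by Derks and Tijs [6], Segal [15], and Flores, Molina and Tejada [9], who give identities and conditions on its sign. Additivity results for small players are classical for smooth non-atomic games [4] and for weighted majority games [12]. We know of no earlier bound of the present kind for arbitrary monotone games. The closest analytic result is Talagrand's inequality between the first two Fourier levels of a monotone function [16] (see also Eldan [8]). It concerns pairs under one product measure and contains a logarithmic factor.

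Two ideas in our proof are borrowed. As in [8], we reveal information gradually, so that second differences govern the increments of first differences. We measure these increments with a square-root potential, a device used to remove logarithms in sparsification and discrepancy theory [3, 14].

## 2 Basic Notation

Sets are written with capital letters and their sizes with the matching lowercase letters. Every game $v$ on $N$ is a monotone TU-game, so $v(\emptyset)=0$ and $v(S)\le v(T)$ for $S\subseteq T$. The game is *simple* if its values are $0$ and $1$ and $v(N)=1$. In that case $S$ *wins* if $v(S)=1$ and *blocks* if $v(N\setminus S)=0$.

The dual game is $v^*(T)=v(N)-v(N\setminus T)$. For disjoint $U,W$, the game with $U$ present and $W$ absent is
$$v_{U,W}(T)=v(U\cup T)-v(U),\qquad T\subseteq N\setminus(U\cup W).$$
For disjoint $A,B,T$, put $v'_A(T)=v(A\cup T)-v(T)$. The block interaction of [1] is
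$$BI^v(A,B;T)=v'_A(T\cup B)-v'_A(T)=v'_B(T\cup A)-v'_B(T).$$
Monotonicity gives $|BI^v(A,B;T)|\le v'_{A\cup B}(T)$.

**Definition 2.1** ([1, 2, 11]). Let $q_S$ be a distribution on the subsets of $N\setminus S$, called external. For $s\ge2$, let $p_S$ be a distribution on the partitions $\{A,B\}$ of $S$ into two non-empty sets, called internal. The *generalized value* and the *coopetition index* of $S$ are
$$\Phi^v_q(S)=\sum_Tq_S(T)\,v'_S(T),\qquad \mathcal C^v_{p,q}(S)=\sum_T\sum_{\{A,B\}}q_S(T)\,p_S(\{A,B\})\,BI^v(A,B;T).$$
The *absolute index* is $\hat{\mathcal C}^v_{p,q}=\mathcal C^v_{p,q}/\Phi^v_q\in[-1,1]$, where $0/0=0$.

Until Section 7 we use the Shapley family $q_S(T)=\frac{t!(n-s-t)!}{(n-s+1)!}$ and drop $q$ from the notation. Under this family $t$ is uniform on $\{0,\dots,n-s\}$, and $\Phi^v(i)$ is the Shapley value. Let $T^y$ contain each player independently with probability $y$. The beta integral gives, as in [13],
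$$\Phi^v(S)=\int_0^1\mathbb E\big[v(T^y\cup S)-v(T^y\setminus S)\big]\,dy. \tag{2.1}$$
In particular, $\Phi^v(S)$ is non-decreasing in $S$.

We call $p$ *anonymous* if $p_S(\{A,B\})$ depends only on the two sizes. There are two main examples.

- The family $p^u$ is uniform over partitions and gives the *Uniform Shapley* index.
- The family $p^r$ chooses $a$ uniformly in $\{1,\dots,s-1\}$ and then $A$ uniformly of that size. It gives the *Shapley–Owen* index.

*Random* coalitions of given sizes are always uniformly distributed subject to being pairwise disjoint. We write $\mathbb E_s$ for the mean over a random coalition of size $s$, and
$$\langle f\rangle_s=\frac{\mathbb E_s[\Phi^vf]}{\mathbb E_s[\Phi^v]}$$
for the mean weighted by value. The notation $x\lesssim y$ means $x\le Ky$ for a universal constant $K$.

**Definition 2.2.** Let $\bar v_k=\mathbb E_k[v]$ and $\delta_k=\bar v_k-\bar v_{k-1}\ge0$. Put
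$$\Lambda(v)=\sum_{k=1}^n\delta_k\Big(\frac1{\sqrt k}+\frac1{\sqrt{n+1-k}}\Big).$$

Thus $\Lambda(v)/v(N)$ is small when, in a random order of arrival, little worth is created by the first few or the last few players. We have $\Lambda(v^*)=\Lambda(v)$ and
$$\bar v_k\le\sqrt k\,\Lambda(v),\qquad v(N)-\bar v_{n-k}\le\sqrt k\,\Lambda(v). \tag{2.2}$$
For random $U,W$, the mean of the $k$-th increment of $v_{U,W}$ is $\delta_{u+k}$. Hence
$$\mathbb E\,\Lambda(v_{U,W})=\sum_{k=u+1}^{n-w}\delta_k\Big(\frac1{\sqrt{k-u}}+\frac1{\sqrt{n-w+1-k}}\Big). \tag{2.3}$$

## 3 Interaction between two random blocks

Throughout this section $a,b\ge1$ and $s=a+b\le n$.

**Definition 3.1.** For a fixed $A$, let
$$X^v(A)=(n-a+1)\Phi^v(A)=\sum_{t=0}^{n-a}\mathbb E\,v'_A(T_t),$$
where $T_t$ is a random $t$-subset of $N\setminus A$. For fixed disjoint $A,B$, let $h^v_t(A,B)$ be the mean of $BI^v(A,B;T)$ over the $t$-subsets $T$ of $N\setminus(A\cup B)$, and let
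$$H^v(A,B)=\sum_{t=0}^{n-s}h^v_t(A,B).$$

We write $h_t$ when the arguments are clear. The index $\mathcal C^v_p(S)$ is the $p_S$-mean of $H^v(A,B)/(n-s+1)$. For random $A,B$, the bound on $BI$ gives
$$\mathbb E|h_t|\le\bar v_{t+s}-\bar v_t. \tag{3.1}$$
Now fix $A,B$ and take $U,W$ random outside them. The union of $U$ with a random $t$-set of the remaining outsiders is a random $(u+t)$-set of outsiders. Therefore
$$\mathbb E\,H^{v_{U,W}}(A,B)=\sum_{t=u}^{n-s-w}h_t^v(A,B). \tag{3.2}$$

**Lemma 3.2.** *Let $M=v(N)$.*

*i) $0\le X^v(A)\le nM$, and $\mathbb E X^v(A)\le aM$ for random $A$.*

*ii) If $n\ge2s$, $B$ is fixed and $A$ is random outside $B$, then $\mathbb EX^v(A)\le2sM$.*

*iii) If $A$ is fixed and $B$ is random outside $A$, then $\mathbb EX^{v_{B,\emptyset}}(A)$ and $\mathbb EX^{v_{\emptyset,B}}(A)$ are at most $X^v(A)$.*

*iv) $H^v(A,B)=X^{v_{B,\emptyset}}(A)-X^{v_{\emptyset,B}}(A)=X^{v_{A,\emptyset}}(B)-X^{v_{\emptyset,A}}(B)$.*

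*Proof.* i) The sum defining $X^v(A)$ has at most $n$ terms, each in $[0,M]$. Its mean is $\sum_t(\bar v_{t+a}-\bar v_t)$, in which each $\delta_k$ occurs at most $a$ times.

ii) Take a random $s$-subset $A'$ of $N$. It has at least $a$ members outside $B$. Choose $a$ of those at random to form $A$. By symmetry, $A$ is random outside $B$. By (2.1) and i),
$$\mathbb E\Phi^v(A)\le\mathbb E\Phi^v(A')\le \frac{sM}{n-s+1}\le\frac{2sM}n.$$

iii) As in (3.2), the two means equal the sum defining $X^v(A)$ with its first $b$ terms, respectively its last $b$ terms, removed.

iv) Sum the two expressions for $BI$. ∎

For singletons, iv) is the recursion of the interaction index of [10]. It lets us read an interaction as the effect of either block on the other. The key step of the next proof is to always read it as an effect on the *weaker* block.

**Lemma 3.3.** *Let $u,w$ be independent non-negative random integers with $u+w\le n-2s$, each taking every value with probability at most $1/\ell$. Given $u,w$, let $U,W,A,B$ be random. Then*
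$$\mathbb E\,|H^{v_{U,W}}(A,B)|\le24\,s^{3/2}\,\frac{\sqrt n}{\ell}\,v(N).$$

*Proof.* Note that $\ell\le n$. Write $M=v(N)$, $H=H^{v_{U,W}}(A,B)$, and
$$X=X^{v_{U,W}}(A),\quad Y=X^{v_{U,W}}(B),\quad X^+=X^{v_{U\cup B,W}}(A),\quad X^-=X^{v_{U,W\cup B}}(A).$$
Then $H=X^+-X^-$. When $X>0$, define
$$D^\pm=\frac{(\sqrt{X^\pm}-\sqrt X)^2}{\sqrt X}=2(\sqrt X-\sqrt{X^\pm})+\frac{X^\pm-X}{\sqrt X}.$$
When $X=0$, Lemma 3.2 iii) forces $X^\pm=0$, and we set $D^\pm=0$. By the same statement, the last fraction has non-positive mean given $U,W,A$. Hence
$$\mathbb ED^\pm\le2\,\mathbb E(\sqrt X-\sqrt{X^\pm}).$$

For deterministic sizes with $u+w\le n-a$, let $\Psi(u,w)=\mathbb E\sqrt{X^{v_{U,W}}(A)}$. By Lemma 3.2 i), iii) and Jensen's inequality, $\Psi$ is non-increasing in each argument and lies in $[0,\sqrt{aM}]$. For fixed $w$, the non-negative differences $\Psi(u,w)-\Psi(u+b,w)$ therefore sum over $u$ to at most $b\sqrt{aM}$.

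Given $u,w$, the mean of $\sqrt X-\sqrt{X^+}$ is exactly such a difference. Averaging over $u$, and arguing in the same way with $w$ for $X^-$, we obtain
$$\mathbb ED^\pm\le\eta:=\frac{2s^{3/2}\sqrt M}{\ell}. \tag{3.3}$$

Next,
$$|X^\pm-X|\le(\sqrt{X^\pm}-\sqrt X)^2+2\sqrt X\,|\sqrt{X^\pm}-\sqrt X|=\sqrt X\,D^\pm+2X^{3/4}\sqrt{D^\pm}. \tag{3.4}$$
The game $v_{U,W}$ has at least $2s$ players. Conditioning on $U,W,B$ and using Lemma 3.2 ii), then i), gives
$$\mathbb E\big[X^{3/2}\mathbf 1_{X\le Y}\big]\le\mathbb E\big[X\sqrt Y\big]\le2sM\,\mathbb E\sqrt Y\le2(sM)^{3/2}. \tag{3.5}$$
Since $|H|\le|X^+-X|+|X^--X|$ and $X\le nM$, (3.3)–(3.5) and the Cauchy–Schwarz inequality give
$$\mathbb E\big[|H|\mathbf 1_{X\le Y}\big]\le2\sqrt{nM}\,\eta+4\sqrt{2(sM)^{3/2}\eta}=s^{3/2}M\Big(\frac{4\sqrt n}\ell+\frac8{\sqrt\ell}\Big)\le12\,s^{3/2}M\frac{\sqrt n}\ell.$$
By Lemma 3.2 iv), exchanging $A$ and $B$ gives the same bound on the event $Y\le X$. ∎

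The lemma controls sums of $h_t$ over intervals with random endpoints.

**Corollary 3.4.** *Let $0\le i<j\le n-s+1$. Let $\sigma,\sigma'$ be independent random integers in $[i,j]$ with $\sigma'-\sigma>s$, each taking every value with probability at most $1/\ell$. For random $A,B$ independent of them,*
$$\mathbb E\Big|\sum_{\sigma\le t<\sigma'}h_t\Big|\le24\,s^{3/2}\,\frac{\sqrt{j-i+s-1}}\ell\,(\bar v_{j+s-1}-\bar v_i).$$

*Proof.* Take random $U_0,W_0$ of sizes $i$ and $n-s+1-j$. The game $v_{U_0,W_0}$ has $j-i+s-1$ players, and its grand coalition has mean worth $\bar v_{j+s-1}-\bar v_i$. Apply Lemma 3.3 to this game with $u=\sigma-i$ and $w=j-\sigma'$. This is allowed because $\sigma'-\sigma+s-1\ge2s$ players remain.

By (3.2), the mean of $H^{v_{U_0\cup U,\,W_0\cup W}}(A,B)$ given $A,B,\sigma,\sigma'$ is the sum in the statement. Jensen's inequality concludes the proof. ∎

We can now prove the main inequality.

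**Theorem 3.5.** *For every monotone TU-game and random $A,B$ of any sizes $a,b\ge1$ with $a+b=s\le n$,*
$$\mathbb E\,|H^v(A,B)|\lesssim s^{3/2}\Lambda(v). \tag{3.6}$$
*Consequently, for every anonymous $p$ and $2\le s\le n$,*
$$\mathbb E_s|\mathcal C^v_p|\lesssim\frac{s^{3/2}}n\,\Lambda(v). \tag{3.7}$$

*Proof.* If $n<8s$, then (3.1) and (2.2) give $\mathbb E|H^v|\le s\,v(N)\le s\sqrt{8s}\,\Lambda(v)$.

Assume $n\ge8s$. Put $\ell_r=4^rs$, and let $R$ be the largest integer with $8\ell_R\le n$, so that $n<32\ell_R$. For $0\le r\le R$, choose $\sigma_r$ uniformly in $\{\ell_r,\dots,2\ell_r-1\}$. Let $\tau$ have the law of $\sigma_R$. All these choices are independent. We cut the sum defining $H^v$ at $\sigma_R$ and at $n-s+1-\tau$.

**Lower part.** By (3.1) and (2.2),
$$\mathbb E\Big|\sum_{t<\sigma_0}h_t\Big|\le s\,\bar v_{3s}\lesssim s^{3/2}\Lambda(v).$$
For $r<R$, Corollary 3.4 with $i=\ell=\ell_r$ and $j=8\ell_r$ gives
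$$\mathbb E\Big|\sum_{\sigma_r\le t<\sigma_{r+1}}h_t\Big|\lesssim\frac{s^{3/2}}{\sqrt{\ell_r}}\sum_{\ell_r<k<9\ell_r}\delta_k\lesssim s^{3/2}\sum_{\ell_r<k<9\ell_r}\frac{\delta_k}{\sqrt k}.$$
Each $k$ lies in at most two of these ranges. Hence $\mathbb E|\sum_{t<\sigma_R}h_t|\lesssim s^{3/2}\Lambda(v)$.

**Upper part.** We have $h_t^{v^*}=-h^v_{n-s-t}$. The previous estimate, applied to $v^*$, therefore bounds the sum over $t\ge n-s+1-\tau$.

**Middle part.** The two cuts differ by more than $n-s-4\ell_R\ge3\ell_R$. Corollary 3.4 with $i=0$, $j=n-s+1$ and $\ell=\ell_R$ bounds the remaining sum by $768\,s^{3/2}v(N)/\sqrt n$. By (2.2), this proves (3.6).

For anonymous $p$, the two parts of a random $S$ are random coalitions once their sizes are given. So (3.6) implies (3.7) when $s\le n/2$. When $s>n/2$, use $|\mathcal C^v_p|\le v(N)\le\sqrt n\,\Lambda(v)$. ∎

For a pair, the coopetition index is the Shapley interaction index $I^v(ij)$ of [10]. The case $s=2$ thus bounds the total interaction in a game.

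**Corollary 3.6.** *Every monotone TU-game satisfies $\sum_{i<j}|I^v(ij)|\lesssim n\,\Lambda(v)$.*

## 4 The threshold law for simple games

**Definition 4.1.** The *decisive size* $m$ of a simple game is the least $k$ such that $\bar v_k\ge\frac12$ or $\bar v_{n-k}\le\frac12$. The *sign* of the game is $\varepsilon=-1$ if $\bar v_m\ge\frac12$, and $\varepsilon=+1$ otherwise.

A game and its dual have the same decisive size. Let $\kappa$ be the position of the pivotal player in a random order, so that $\mathbb P(\kappa=k)=\delta_k$. The next lemma is the standard argument for the existence of thresholds (see [5]).

**Lemma 4.2.** *In a simple game, $\mathbb P(\kappa\le z)$ and $\mathbb P(n+1-\kappa\le z)$ are at most $2z/m$ for all $z>0$, and $\Lambda(v)\le6/\sqrt m$. If $\varepsilon=-1$, then $\mathbb P(\kappa>jm)\le2^{-j}$ for all integers $j\ge1$.*

*Proof.* For $jk\le n$, take $j$ independent uniform $k$-sets, possibly overlapping, and enlarge their union at random to size $jk$. The result is uniform, and it loses only if all $j$ sets lose. Thus $1-\bar v_{jk}\le(1-\bar v_k)^j$. Taking $k=m$ gives the last claim, which is trivial for $jm>n$.

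For $1\le k<m$, take $j=\lfloor(m-1)/k\rfloor\ge m/(2k)$. Then $e^{-j\bar v_k}\ge1-\bar v_{jk}>\frac12$, so $\mathbb P(\kappa\le k)=\bar v_k\le2k/m$. For $k\ge m$ this bound is trivial. It follows that
$$\mathbb E\,\kappa^{-1/2}\le\int_0^\infty\min\Big(1,\frac2{mz^2}\Big)dz=2\sqrt{2/m}.$$
The dual game gives the same bounds for $n+1-\kappa$. ∎

**Theorem 4.3.** *Let $v$ be a simple game with decisive size $m$ and sign $\varepsilon$, and let $2\le s\le n$.*

*i) For every anonymous $p$,*
$$\big\langle\,|\hat{\mathcal C}^v_p|\,\big\rangle_s\lesssim\sqrt{s/m}.$$

*ii) For $p=p^u$ and for $p=p^r$,*
$$\big\langle\,|\hat{\mathcal C}^v_p-\varepsilon|\,\big\rangle_s\lesssim m/s.$$

*Proof.* Let $G_k(a)$ be the number of $t\in\{0,\dots,n-s\}$ with $t<k\le t+a$. With $c=\min(s,n-s+1)$, we have $G_k(s)=\min(c,k,n+1-k)$. Let $a$ be the size of one of the two parts of a $p$-distributed partition, chosen by a fair coin and independently of $\kappa$. Averaging Definition 2.1 over $S$ gives
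$$\mathbb E_s\Phi^v=\frac{\mathbb E\,G_\kappa(s)}{n-s+1},\qquad\mathbb E_s\mathcal C^v_p=\frac{\mathbb E[G_\kappa(s)-2G_\kappa(a)]}{n-s+1}. \tag{4.1}$$

i) We may assume $s\le m/8$. By Lemma 4.2, $G_\kappa(s)=s$ with probability at least $\frac12$. Hence $\mathbb E_s\Phi^v\ge s/(2n)$. Divide (3.7) by this bound and use $\Lambda(v)\le6/\sqrt m$.

ii) Duality preserves $\Phi$ and changes the sign of $\mathcal C_p$, so we may assume $\varepsilon=-1$. We may also assume $s\ge3m$. By (4.1),
$$\big\langle|\hat{\mathcal C}^v_p+1|\big\rangle_s=\frac{2\,\mathbb E[G_\kappa(s)-G_\kappa(a)]}{\mathbb E\,G_\kappa(s)}. \tag{4.2}$$
Under both families, the law of $a$ on $\{1,\dots,s-1\}$ is symmetric and unimodal. So $\mathbb P(a<k)\le2(k-1)/(s-1)\le4k/s$. Since $G_k(a)=G_k(s)$ whenever $a\ge k$, the numerator is at most $\frac8s\,\mathbb E[\kappa\min(\kappa,c)]$. Lemma 4.2 gives $\mathbb E\kappa\le2m$ and $\mathbb E\kappa^2\le6m^2$, so this is at most $\frac{48m}s\min(m,c)$.

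For the denominator, $\mathbb P(\kappa\ge m)>\frac12$ and $\mathbb P(\kappa>2m)\le\frac14$. Since $n\ge3m$, we get $\mathbb E\,G_\kappa(s)\ge\frac14\min(m,c)$. ∎

**Remark 4.4.** Suppose no coalition with fewer than $s$ members wins or blocks. Then $G_\kappa(a)=a$ for all $a\le s$, and (4.1) gives $\mathbb E_s\mathcal C^v_p=0$. Cooperation and competition thus cancel exactly in total. In a symmetric game each coalition of size $s$ then has index zero, in line with the examples of [1]. Part i) shows that, for $s$ much smaller than $m$, near-cancellation occurs inside the typical coalition of every simple game.

## 5 Profitability of mergers

Following Derks and Tijs [6], the *profitability* of $S$ is
$$\mathcal P^v(S)=\Phi^v(S)-\sum_{i\in S}\Phi^v(i).$$
It is the change in Shapley value when the members of $S$ merge into one player. We will express it through weighted block interactions.

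For a polynomial $\omega$, let $\|\omega\|=\max_{[0,1]}|\omega|+\max_{[0,1]}|\omega'|$, and put
$$J^v_\omega(A,B)=\int_0^1\omega(y)\,\mathbb E\,BI^v\big(A,B;T^y\setminus(A\cup B)\big)\,dy.$$

**Lemma 5.1.** *For random non-empty $A,B$ with $s=a+b\le n/2$,*
$$\mathbb E|J^v_\omega(A,B)|\lesssim\|\omega\|\,\frac{s^{3/2}}n\,\Lambda(v).$$

*Proof.* Let $\xi_0\le\dots\le\xi_{n-s}$ be the order statistics of $n-s+1$ independent uniform points of $[0,1]$, and put $\omega_t=\mathbb E\,\omega(\xi_t)$. The density of $\xi_t$ is $(n-s+1)\binom{n-s}ty^t(1-y)^{n-s-t}$. Therefore
$$(n-s+1)J^v_\omega=\sum_t\omega_th_t=\omega_0H^v+\sum_{u=1}^{n-s}(\omega_u-\omega_{u-1})\sum_{t\ge u}h_t.$$
Here $|\omega_0|\le\|\omega\|$ and $|\omega_u-\omega_{u-1}|\le\|\omega\|/(n-s+2)$.

By (3.2) and (3.6), $\mathbb E|\sum_{t\ge u}h_t|\lesssim s^{3/2}\,\mathbb E\Lambda(v_{U,\emptyset})$ for random $U$ of size $u$. By (2.3),
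$$\sum_{u=1}^{n-s}\mathbb E\Lambda(v_{U,\emptyset})\le\sum_k\delta_k\Big(2\sqrt n+\frac n{\sqrt{n+1-k}}\Big)\le3n\,\Lambda(v).$$
Together with (3.6) for the first term, this proves the claim. ∎

**Theorem 5.2.** *For every monotone TU-game and $2\le s\le n$,*
$$\mathbb E_s|\mathcal P^v|\lesssim\frac{s^{3/2}}n\,\Lambda(v).$$

*Proof.* Since $|\mathcal P^v|\le v(N)\le\sqrt n\,\Lambda(v)$, we may assume $n\ge8s$.

**Step 1: truncation.** Define $\tilde v(T)=0$ for $t\le2s$, $\tilde v(T)=v(N)$ for $t\ge n-2s$, and $\tilde v(T)=v(T)$ otherwise. This game is monotone. Its increments arise by moving the outer $\delta_k$ towards the centre, so $\Lambda(\tilde v)\le\Lambda(v)$.

For $a\le s$, the non-negative numbers $v'_A(T)$ and $\tilde v'_A(T)$ agree unless $t\le2s$ or $t+a\ge n-2s$. Hence, for random $A$,
$$\mathbb E|\Phi^v(A)-\Phi^{\tilde v}(A)|\le\frac{2a}{n-a+1}\big(\bar v_{3s}+v(N)-\bar v_{n-3s}\big)\lesssim\frac{a\sqrt s}n\,\Lambda(v).$$
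Using this with $a=s$ and $a=1$, we may replace $v$ by $\tilde v$. Then $\delta_k=0$ unless $2s<k\le n-2s$. By (2.3), $\mathbb E\Lambda(v_{U,W})\le\sqrt2\,\Lambda(v)$ whenever $u+w\le s$.

List the members of the random coalition $S$ in random order. Call a subset of $S$ *positional* if it occupies a prescribed set of places in the list. Disjoint positional sets are random coalitions. So for disjoint positional $A,B,U,W$ with $A,B$ non-empty, Lemma 5.1 gives
$$\mathbb E\,|J_\omega^{v_{U,W}}(A,B)|\lesssim\|\omega\|\,\frac{(a+b)^{3/2}}n\,\Lambda(v). \tag{5.1}$$

To *bisect* a positional set of size $b$, cut it into its first $\lceil b/2\rceil$ members and the rest, and continue depth first until only singletons remain. At depth $d\ge0$, at most $2^d$ sets are cut, each of size at most $2b/2^d$. When one of them is cut, at most $d$ other current blocks have two or more members.

**Step 2: dissolving one block.** For a partition $\mathcal B$ of $B$, let $f_{\mathcal B}(y)$ be the mean worth when each block of $\mathcal B$ and each player outside $B$ is present independently with probability $y$. Let $\mathcal B_0$ be the partition into singletons, and put
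$$e^v(B)=\int_0^1\big(f_{\{B\}}(y)-f_{\mathcal B_0}(y)\big)\,dy.$$
We claim that, for disjoint positional $B,U,W$,
$$\mathbb E\,|e^{v_{U,W}}(B)|\lesssim\frac{b^{3/2}}n\,\Lambda(v). \tag{5.2}$$

Bisect $B$. Cutting a block into $B_1,B_2$ subtracts from $f_{\mathcal B}(y)$ the quantity $y(1-y)\,\mathbb E\,BI(B_1,B_2;T)$, where $T$ is the set of other players present.

Suppose the cut is at depth $d$ and there are $j\le d$ other non-singleton blocks. Condition on which of them are present. The integral of the change becomes a sum of $2^j$ terms $J_\omega^{v_{U',W'}}(B_1,B_2)$ with $U',W'$ positional. The weight is $\omega(y)=y^{z+1}(1-y)^{j-z+1}$ when $z$ of the $j$ blocks are present.

The Bernstein polynomial $\binom jzy^z(1-y)^{j-z}$ lies in $[0,1]$ and its derivative is at most $j$ in modulus. So the norms of the $2^j$ weights add up to at most $2(d+1)^2$. By (5.1),
$$\mathbb E\,|e^{v_{U,W}}(B)|\lesssim\frac{\Lambda(v)}n\sum_{d\ge0}2^d(d+1)^2\Big(\frac{2b}{2^d}\Big)^{3/2}\lesssim\frac{b^{3/2}}n\,\Lambda(v).$$

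**Step 3: merging two blocks.** For disjoint non-empty $A,B$, let $f_{11},f_{10},f_{01},f_{00}$ be the mean worths when both blocks, only $A$, only $B$, or neither is present, the other players being present independently with probability $y$. Put $g=f_{11}-f_{10}-f_{01}+f_{00}$.

When $B$ acts as a single player, the value of $A$ is $\int_0^1(f_{10}-f_{00}+yg)\,dy$. By (2.1) and the definition of $e$, this equals
$$\Phi^v(A)+e^{v_{A,\emptyset}}(B)-e^{v_{\emptyset,A}}(B).$$
The same holds with $A$ and $B$ exchanged. Since $\Phi^v(A\cup B)=\int_0^1(f_{11}-f_{00})\,dy$, we obtain
$$\Phi^v(A\cup B)-\Phi^v(A)-\Phi^v(B)=J^v_{1-2y}(A,B)+e^{v_{A,\emptyset}}(B)-e^{v_{\emptyset,A}}(B)+e^{v_{B,\emptyset}}(A)-e^{v_{\emptyset,B}}(A). \tag{5.3}$$
For positional $A,B$, the mean modulus of (5.3) is $\lesssim(a+b)^{3/2}\Lambda(v)/n$, by (5.1) and (5.2).

Finally, bisect $S$. Then $\mathcal P^v(S)$ is the sum of the left side of (5.3) over all cuts, and $\sum_d2^d(2s/2^d)^{3/2}\lesssim s^{3/2}$. ∎

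**Corollary 5.3.** *In a simple game with decisive size $m$, for $2\le s\le n$,*
$$\mathbb E_s|\mathcal P^v|\lesssim\frac sn\sqrt{\frac sm}.$$
*If all players have the same Shapley value, then the unweighted mean also satisfies $\mathbb E_s|\hat{\mathcal C}^v_p|\lesssim\sqrt{s/m}$ for every anonymous $p$.*

*Proof.* The first claim follows from Theorem 5.2 and Lemma 4.2. With equal values we have $\Phi^v-\mathcal P^v=s/n$, so $\frac sn|\hat{\mathcal C}_p^v|\le|\mathcal C^v_p|+|\mathcal P^v|$. Now use (3.7). ∎

The size $m$ is a threshold for mergers too. By (4.1), Lemma 4.2 and duality, $\mathbb E_s\Phi^v\le2m/(n-s+1)$. So when $s\le n/2$ is much larger than $m$, merging destroys on average almost all of the members' value $s/n$.

## 6 Optimality of the bounds

**Proposition 6.1.** *Let $2\le s\le m_0\le n/32$ be integers. There is a simple game on $n$ players, with decisive size satisfying $m_0\le m\lesssim m_0$, such that for $p=p^u$ and $p=p^r$*
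$$\big\langle|\hat{\mathcal C}^v_p|\big\rangle_s\gtrsim\sqrt{\frac sm},\qquad\mathbb E_s|\mathcal C^v_p|\gtrsim\frac sn\sqrt{\frac sm},\qquad\mathbb E_s|\mathcal P^v|\gtrsim\frac sn\sqrt{\frac sm}.$$

*Proof.* Take two disjoint chambers of $c=\lfloor n/(2s)\rfloor\ge n/(4s)$ players each, and put $d=\lceil m_0/s\rceil\le c/4$. A coalition wins if it has at least $d$ members in each chamber. The other players are null.

For $k<m_0$, Markov's inequality shows that a random $k$-set wins with probability at most $kc/(nd)<\frac12$, and blocks with probability at most $8k/(3n)<\frac12$. So $m\ge m_0$.

A random $S$ contains exactly one member of each chamber with probability
$$\frac{s(s-1)c^2}{n(n-1)}\prod_{i=0}^{s-3}\frac{n-2c-i}{n-2-i}\ge\frac1{32e^2},$$
since each factor of the product is at least $1-2/s$. Consider such an $S$, and put $\beta(y)=\binom{c-1}{d-1}y^{d-1}(1-y)^{c-d}$.

A partition of $S$ contributes to the index only if it separates the two chamber members. This has probability $\frac{2^{s-2}}{2^{s-1}-1}$ under $p^u$ and $\frac{s+1}{3(s-1)}$ under $p^r$. Hence
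$$\mathcal C^v_p(S)\ge\frac13\int_0^1\beta^2\,dy.$$
By (2.1), null members do not affect $\mathcal P^v(S)$. So (5.3) for two singletons gives
$$\mathcal P^v(S)=\int_0^1(1-2y)\beta^2\,dy=\Big(1-\frac{2d-1}c\Big)\int_0^1\beta^2\,dy\ge\frac12\int_0^1\beta^2\,dy.$$

The function $c\beta$ is a beta density with variance at most $d/c^2$. By Chebyshev's inequality it has mass at least $\frac34$ on an interval of length $4\sqrt d/c$. The Cauchy–Schwarz inequality then gives
$$\int_0^1\beta^2\,dy\ge\frac9{64\,c\sqrt d}\gtrsim\frac sn\sqrt{\frac s{m_0}}.$$
Since $\mathbb E_s\Phi^v\le2s/n$, all three lower bounds hold with $m_0$ in place of $m$, and hence with $m$. Comparison with Theorem 4.3 i) gives $m\lesssim m_0$. ∎

The rate in Theorem 4.3 ii) is optimal for the Shapley–Owen index. Take the symmetric majority game with quota $m$, where $2\le m\le s\le n/2$. Its decisive size is $m$, its sign is $-1$, and $G_\kappa(a)=\min(a,m)$. By (4.2), every coalition of size $s$ has
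$$\hat{\mathcal C}^v_{p^r}(S)=-1+\frac{m-1}{s-1}.$$

## 7 Other external distributions

Let $\mu$ be a probability measure on $[0,1]$ with $\mu((0,1))>0$. As in the representation of semivalues [7, 11], it defines the external family
$$q^\mu_S(T)=\int y^t(1-y)^{n-s-t}\,d\mu(y).$$
Lebesgue measure gives the Shapley family, and the point mass at $\frac12$ gives the Banzhaf family. In this section $\langle\cdot\rangle_s$ is weighted by $\Phi^v_{q^\mu}$.

**Definition 7.1.** A sequence of simple games $v_n$ on $n$ players is *interior* if, for some $\gamma>0$, every winning and every blocking coalition of $v_n$ has at least $\gamma n$ members.

**Theorem 7.2.** *Fix $s\ge2$, an anonymous $p$, and $\mu$ as above. Then $\big\langle|\hat{\mathcal C}^{v_n}_{p,q^\mu}|\big\rangle_s\to0$ along every interior sequence if and only if the support of $\mu$ is $[0,1]$.*

*Proof.* Let $\rho_t=\binom{n-s}t\int y^t(1-y)^{n-s-t}d\mu>0$. The index is the $p$-mean of $\sum_t\rho_th_t$.

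Suppose that $t/n\to\theta\in(0,1)$, and that $y^\theta(1-y)^{1-\theta}$ has a unique maximizer $y_\theta$ on the support of $\mu$. Necessarily $y_\theta\in(0,1)$. The $n$-th root of $y^t(1-y)^{n-s-t-1}$ converges uniformly to $y^\theta(1-y)^{1-\theta}$. So the probability measures proportional to $y^t(1-y)^{n-s-t-1}d\mu$ concentrate at $y_\theta$, and
$$\frac{\rho_t}{\rho_{t+1}}\longrightarrow\lambda:=\frac{\theta(1-y_\theta)}{(1-\theta)y_\theta}. \tag{7.1}$$

**Case 1: full support.** Here $y_\theta=\theta$ and $\lambda=1$. By passing to subsequences, $\rho_t/\rho_{t+1}\to1$ uniformly for $t/n$ in compact subsets of $(0,1)$.

Along an interior sequence, $\delta_k=0$ unless $\gamma n\le k\le n+1-\gamma n$. With $Z=\sum_k\rho_k\delta_k$, it follows that
$$\mathbb E_s\Phi^{v_n}_{q^\mu}=\sum_t\rho_t(\bar v_{t+s}-\bar v_t)=(s+o(1))Z.$$
Fix an integer $L\ge s$. By (3.1), replacing $\rho_t$ with $\frac1L(\rho_{t-L+1}+\dots+\rho_t)$ changes $\sum_t\rho_th_t$ by $o(Z)$ in mean modulus. Therefore
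$$\mathbb E\Big|\sum_t\rho_th_t\Big|\le\frac1L\sum_i\rho_i\,\mathbb E\Big|\sum_{t=i}^{i+L-1}h_t\Big|+o(Z).$$
By (3.2), (3.6) and (2.3),
$$\mathbb E\Big|\sum_{t=i}^{i+L-1}h_t\Big|\lesssim s^{3/2}\sum_{k=i+1}^{i+L+s-1}\delta_k\Big(\frac1{\sqrt{k-i}}+\frac1{\sqrt{i+L+s-k}}\Big).$$
In every non-zero term $\rho_i=(1+o(1))\rho_k$. For fixed $k$, the brackets sum over $i$ to at most $4\sqrt{L+s}$. Hence
$$\limsup_n\big\langle|\hat{\mathcal C}^{v_n}_{p,q^\mu}|\big\rangle_s\lesssim\sqrt{s/L}.$$
Now let $L\to\infty$.

**Case 2: the support misses an open interval.** For $\theta$ in this interval, any maximizer is a nearest support point on the left or on the right. These two points tie for at most one $\theta$. So we can choose $\theta$ with a unique maximizer $y_\theta\ne\theta$, and then $\lambda\ne1$.

The symmetric majority games with quota $k=\lceil\theta n\rceil$ form an interior sequence. In them, every $A\subseteq S$ satisfies
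$$\sum_Tq^\mu_S(T)\,v'_A(T)=\rho_{k-1}+\dots+\rho_{k-a}=\rho_{k-1}\Big(\frac{1-\lambda^a}{1-\lambda}+o(1)\Big).$$
Since $BI(A,B;T)=v'_S(T)-v'_A(T)-v'_B(T)$, the absolute index equals, up to $o(1)$, the $p$-mean of
$$-\frac{(1-\lambda^a)(1-\lambda^b)}{1-\lambda^s}.$$
These finitely many numbers are non-zero and have the same sign. So the index stays away from zero. ∎

In particular, the Banzhaf coopetition index does not have this neutrality property.

## 8 Conclusions

For the Shapley–Owen and Uniform Shapley indices, the decisive size $m$ and the sign $\varepsilon$ describe typical coalitions in any simple game. When coalitions are weighted by value, the absolute index is near $0$ well below size $m$ and near $\varepsilon$ well above it. The same size marks where merging ceases to be nearly value-preserving on average.

This bears on comparisons between coalitions. The range $[-1,1]$ is common to all sizes, but below the threshold the typical modulus is at most of order $\sqrt{s/m}$. By Markov's inequality, coalitions of size $s$ with $|\hat{\mathcal C}^v_p|\ge\eta$ carry a share $O(\eta^{-1}\sqrt{s/m})$ of the total value at that size. Our bounds concern means and do not exclude strongly cooperative or competitive small coalitions. They show that such coalitions are exceptional in this sense.
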